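# MONOTONICITY DOES NOT GUARANTEE TRAJECTORIES: PROXIMAL DYNAMICS FOR EQUILIBRIUM PROBLEMS AND CONVEX GRADIENT FLOWS IN NORMED SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectories of proximal dynamical systems for equilibrium problems are usually constructed under a strongly Lipschitz-type condition, which their convergence analysis does not need. We ask whether monotonicity can replace this condition, as it does for gradient flows of convex functions in Hilbert space. It cannot.

In a separable infinite-dimensional Hilbert space, we construct a strongly monotone Lipschitz-type bifunction whose Tikhonov-regularized extragradient-type system has no trajectory from the origin. This holds for all continuous stepsizes and regularization parameters whose initial product is at most 2. We then study a subclass of proximal dynamics, the gradient flows of non-Euclidean norms. For every $1<p<\infty$ with $p\ne2$, we obtain a continuously differentiable convex function on $L^p(0,1)$ whose gradient flow has no solution from the origin. For a smooth, positively curved norm on $\mathbb R^d$, we prove that the gradient flows of all $C^1$ convex functions are unique if and only if $d\le2$ or the norm is Euclidean. Finally, on a bounded feasible set and for uniformly continuous bifunctions with equi-Lipschitz convex sections, a fixed delay restores well-posedness and preserves strong convergence.

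**Keywords:** equilibrium problem, dynamical system, gradient flow, nonexistence, nonuniqueness.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $f:H\times H\to\mathbb R$ vanish on the diagonal. The associated equilibrium problem is

$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge0 \text{ for all } y\in C. \qquad (\mathrm{EP}(f,C))$$

We write $Sol(f,C)$ for its solution set. The model covers convex minimization, variational inequalities and Nash games [1].

Continuous-time methods for this problem were studied by Vuong and Strodiot [2] and, with a regularizing bifunction $g$, by Anh, Hai and Dung [3]. Recently Ha [4] proposed the extragradient-type system

$$\begin{cases} z(t)=\operatorname{prox}_{\lambda(t)(f(x(t),\cdot)+\alpha(t)g(x(t),\cdot))}(x(t)),\\ y(t)=\operatorname{prox}_{\lambda(t)(f(x(t),\cdot)+\alpha(t)g(z(t),\cdot))}(z(t)),\\ \dot x(t)+x(t)=y(t).\end{cases}\tag{1}$$

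Replacing its second line by $y(t)=z(t)$ gives the *one-step system*. Strong convergence is obtained in [4] under monotonicity and a Lipschitz-type condition in the spirit of Mastroeni [5], provided that a trajectory exists. Existence is proved there under a *strongly* Lipschitz-type condition (see also [6, 7]), and obtaining it under mild assumptions is described as the main difficulty.

One may hope that monotonicity itself produces trajectories. The flow of a maximal monotone operator exists and is unique without any Lipschitz continuity or compactness [8]. General continuous equations in infinite dimension can fail to have solutions, as Yorke [9] and Godunov [10] showed, but those examples are not required to come from a monotone problem.

The question includes a basic one about convex functions. Let $N$ be an equivalent norm on $H$ such that $N^2$ is of class $C^1$, and put $\mathcal J=\nabla(\frac12N^2)$. When displacements are measured in the dual norm $N_*$, the gradient flow of a convex function $\varphi$ is

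$$\dot x(t)=\mathcal J\big(-\nabla\varphi(x(t))\big).\tag{2}$$

If $\mathcal J$ is Lipschitz and $\varphi$ is strongly convex, then (2) is the one-step system of a strongly monotone bifunction (Lemma 2.1). The general theory of such equations [11, 12] relies on compactness for existence, unless additional linear or Hilbert-like structure is present. Uniqueness fails for elementary reasons when the unit ball has flat faces. For smooth uniformly convex norms, the closest result known to us is that of Ohta and Sturm [13]: convexity does not make the flow contractive. We know of no earlier counterexample to existence or uniqueness in that setting.

We prove the following.

- The convergence hypotheses of [4] do not imply that (1) has a solution, even locally in time (Theorem 3.1).
- For $1<p<\infty$, $p\neq2$, a $C^1$ convex function on $L^p(0,1)$ need not have a gradient flow from a given point (Theorem 3.2).
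- Among smooth, positively curved norms in finite dimension $d\ge3$, uniqueness of $C^1$ convex gradient flows characterizes the Euclidean norms. In the plane, uniqueness holds for all such norms (Theorem 3.3).

Section 2 collects the tools. Section 3 proves these theorems and adds a well-posed delayed system. Section 4 gives two examples, and Section 5 concludes.

## 2. PRELIMINARIES

Hilbert norms are denoted by $|\cdot|$. A bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$, and *$\gamma$-strongly monotone* if this sum is at most $-\gamma|x-y|^2$, where $\gamma>0$. It is of *Lipschitz type* if, for some $L$,

$$f(x,y)+f(y,z)\ge f(x,z)-L|x-y||y-z|,$$

and of *strongly Lipschitz type* if

$$|f(x,y)-f(z,y)+f(z,w)-f(x,w)|\le L|x-z||y-w|.$$

For a continuous convex function $F$, the point $y=\operatorname{prox}_F(x)$ minimizes $F+\frac12|\cdot-x|^2$ over $C$. It satisfies

$$\langle y-x,y-u\rangle\le F(u)-F(y)\qquad(u\in C).\tag{3}$$

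A *solution* of (1) or (2) on $[0,t_1]$, $t_1>0$, is an absolutely continuous curve satisfying the system almost everywhere. Solutions of (2) are $C^1$ when $\varphi$ is $C^1$. The letters $c,K$ denote positive constants that may change from line to line.

**Lemma 2.1.** *Suppose that $\mathcal J$ is Lipschitz and that $\varphi$ is $C^1$ and strongly convex. Up to a constant rescaling of time, (2) is the one-step system, with $C=H$, $\lambda=1$ and $\alpha=0$, of a continuous strongly monotone bifunction that is convex in its second variable.*

*Proof.* Let $L$ be a Lipschitz constant of $\mathcal J$. By convex duality, $R=\frac L2N_*^2-\frac12|\cdot|^2$ is convex. Since $R\le K|\cdot|^2$, the bifunction

$$f(x,y)=\kappa\langle\nabla\varphi(x),y-x\rangle+R(y-x)$$

is strongly monotone for large $\kappa$. Moreover, $\operatorname{prox}_{f(x,\cdot)}(x)-x=\frac\kappa L\mathcal J(-\nabla\varphi(x))$. ■

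We use two published results.

**Lemma 2.2** (Azagra, Le Gruyer and Mudarra [14]). *Let $\mathcal T\subset\mathbb R^d$ and $\beta\in(0,1)$. Suppose that $\psi:\mathcal T\to\mathbb R$ and $G:\mathcal T\to\mathbb R^d$ satisfy*

$$\psi(\tilde x)-\psi(x)-\langle G(x),\tilde x-x\rangle\ge c\,|G(\tilde x)-G(x)|^{1+1/\beta}\qquad(x,\tilde x\in\mathcal T).$$

*Then $\psi$ extends to a convex function on $\mathbb R^d$ whose gradient is $\beta$-Hölder and equals $G$ on $\mathcal T$.*

**Lemma 2.3** (Maschke, Pick and Berwald; see [15]). *Consider a smooth closed surface of positive curvature in $\mathbb R^3$. Suppose that at every point, when the surface is written as a graph over its tangent plane, the cubic Taylor term is divisible by the quadratic one. Then the surface is an ellipsoid.*

This divisibility does not depend on the transversal direction used to form the graph.

The next lemma drives both gradient-flow constructions. A stiff convex potential keeps a vector close to a rotating line. If the metric varies in step with the rotation, the restoring force lengthens the vector. Below, $r$ is the component along the line and $\xi$ is the normal component.

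**Lemma 2.4.** *Given $k_0,K_0>0$ and $\delta\in(0,1)$, there are $\Omega_0,\eta>0$ with the following property. Let $\xi,r$ be $C^1$ functions from a compact interval to a Hilbert space such that*

$$|\xi'-\theta'r+\Omega^2k\,\xi|+|r'+\theta'\xi-\Omega^2b\,\xi|\le K_0(|\xi|+|r|).\tag{4}$$

*Here $\theta\in C^2$, $\Omega\in C^1$, $k$ and $b$ are real functions with*

$$\Omega\ge\Omega_0,\quad|\theta'|\le\Omega,\quad|\theta''|+|\Omega'|\le\Omega^2,\quad|k-k_0|\le\eta,\quad|b|\le1.$$

*If the conditions*

$$r\ne0,\qquad|k_0\Omega^2\xi-\theta'r|\le\delta\Omega|r|\tag{5}$$

*hold at the left endpoint, then they hold throughout. Moreover, $|\xi|\le|r|$ and*

$$\big|k_0(\log|r|)'-\theta'b\big|\le\delta\Omega|b|+K,\tag{6}$$

*where $K$ depends only on $k_0$ and $K_0$.*

*Proof.* Put $E=k_0\Omega^2\xi-\theta'r$. While (5) holds, we have $|\xi|\le2|r|/(k_0\Omega)$, so (4) gives

$$r'=\frac b{k_0}(\theta'r+E)+O(|r|).$$

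This proves (6). It also gives $|r'|\le K\Omega|r|$, so $r$ cannot reach zero. Differentiating $E$ and using (4) again, we get

$$E'=-\Omega^2kE+\Omega^2(k_0-k)\theta'r+O(\Omega^2|r|).$$

At a point where $|E|=\delta\Omega|r|$, it follows that

$$(|E|-\delta\Omega|r|)'\le\Omega^3|r|\,(-k\delta+\eta+K/\Omega).$$

The right side is negative for small $\eta$ and large $\Omega_0$. Hence (5) persists. ■

## 3. WELL-POSEDNESS OF PROXIMAL DYNAMICAL SYSTEMS

### 3.1. Nonexistence of trajectories

Let $(e_n)_{n\ge1}$ be the canonical basis of $\ell^2$, and let $Q_n$ be the orthogonal projection onto the coordinates of index at least $n$. Put

$$a_n=2^{-n^3},\qquad I_n=[2^{-n},2^{1-n}].$$

A variable $s$ increasing from $0$ visits $I_{n+1}$ just before $I_n$. Fix a smooth nonincreasing function $\rho$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. A *bump* is a smooth function $\chi:\mathbb R\to[0,1]$, supported in $(0,1)$, that equals $1$ on a nondegenerate interval called its *plateau*. We write $\chi_n(s)=\chi(2^ns-1)$.

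As in the classical counterexamples [9, 10], we exploit the lack of compactness. During $I_n$, a small force pushes the trajectory in the new direction $e_n$, unless the trajectory is already displaced. An amplifier then enlarges the displacement enough to switch off the next push. Every push is therefore switched off, which leaves nothing to amplify.

**Theorem 3.1.** *Let $H$ be separable and infinite-dimensional, let $C$ contain the ball of radius $5$ about $0$, and let $g(x,y)=\langle x,y-x\rangle$. There is an equilibrium bifunction $f$ such that:*

*(i) $f$ is strongly monotone, of Lipschitz type, and Lipschitz on bounded sets;*

*(ii) $f(x,\cdot)$ is smooth and strongly convex, and $f(\cdot,y)$ is weakly upper semicontinuous;*

*(iii) for all continuous $\lambda>0$ and $\alpha\ge0$ with $\lambda(0)\alpha(0)\le2$, neither (1) nor the one-step system has a solution with $x(0)=0$ on any interval $[0,t_1]$.*

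*Proof.* Write $H=\mathbb R\times\ell^2$, $x=(s,u)$, $y=(y_0,v)$ and $e_0=(1,0)$. Fix a bump $\chi$ and define

$$F_n(u)=4^n\rho\Big(\frac{|u|^2}{a_n^2}\Big)Q_nu+a_{n+1}\,\rho\Big(\frac{16|u|^2}{a_{n+1}^2}\Big)e_n,$$

$$\pi_n(x,y)=-\chi_n(s)\big(1-\rho(2^{n-2}y_0)\big)\Big[\rho\Big(\frac{|v|^2}{a_n}\Big)\langle F_n(u),v\rangle+a_n^{1/3}\min(|u|,1)\Big].\tag{7}$$

For a large $n_0$, put $\pi=\sum_{n\ge n_0}\pi_n$ and

$$f(x,y)=\langle x-e_0,y-x\rangle+\tfrac14|y-x|^2+\pi(x,y).$$

(i) We have $|F_n|\le K4^na_n$ and $\operatorname{Lip}F_n\le K4^n$. Thus, for large $n$, the supremum of $|\pi_n|$, its Lipschitz constant and the norm of its Hessian in $y$ are at most $a_n^{1/4}$. Also, $\pi_n$ vanishes when $|x-y|\le2^{-n}$.

Choose $n_0$ so that $\sum_{n\ge n_0}2^na_n^{1/4}\le\frac18$. Then $\pi$ is $\frac R8$-Lipschitz on $\{|x-y|\le R\}$ for every $R>0$. In particular, $|\pi(x,y)|\le\frac18|x-y|^2$, and $f$ is $\frac14$-strongly monotone.

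If $|x-y|\le|y-z|$, then

$$|\pi(x,z)-\pi(y,z)|+|\pi(x,y)|\le\tfrac38|x-y||y-z|.$$

In the opposite case, the same bound holds for $|\pi(x,z)-\pi(x,y)|+|\pi(y,z)|$. So $\pi$ is of Lipschitz type, as is the quadratic part of $f$.

(ii) The Hessian bound gives strong convexity in $y$. For semicontinuity, fix $v$. Let $b_n(u,R)$ be the bracket in (7) with $|u|$ replaced by $R$ everywhere, including inside $F_n$. This function is jointly continuous when $u$ carries the weak topology, and it equals $a_n^{1/3}$ for $R\ge1$.

It is also nondecreasing in $R$ on $[|u|,\infty)$. Indeed, there the $R$-derivative of its first term is $O(4^n\sqrt{a_n})$ and vanishes for $R>2a_n$. Weak lower semicontinuity of the norm now shows that $b_n(u,|u|)$ is weakly lower semicontinuous. Hence each $\pi_n(\cdot,y)$ is weakly upper semicontinuous, and so is their uniform sum. The quadratic part of $f$ is concave in $x$.

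(iii) Suppose that a solution exists. Put

$$\kappa_1=\frac{\lambda}{1+\lambda/2},\qquad\kappa_2=\frac{1-\lambda\alpha}{1+\lambda/2}.$$

An unconstrained proximal step of (1) with centre $w\in\{x,z\}$ returns the point $\bar y$ satisfying

$$\bar y=\kappa_2w-\tfrac12\kappa_1x+\kappa_1\big(e_0-\nabla_y\pi(x,\bar y)\big).\tag{8}$$

At $t=0$ we have $0<\kappa_1<2$ and $0<1+\kappa_2<2$. As $t\to0$, the two steps tend to $\kappa_1e_0$ and $\kappa_1(1+\kappa_2)e_0$. For small $t$, the constraint is therefore inactive and $\dot s$ lies between two positive constants. We use $s$ as the independent variable.

Since $|\nabla_v\pi_n|\le K4^na_n$, Gronwall's inequality and (8) bound the $\ell^2$-components of $x,z,y$ by $K4^na_n$ on $I_n$. For large $n$, both cutoffs in the variable $y$ in (7) thus equal $1$ near the two proximal points. In either system we obtain

$$u'=k(s)\chi_n(s)F_n(u)+l(s)u\qquad(s\in I_n),\tag{9}$$

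with scalar coefficients $c\le k\le K$ and $|l|\le K$.

On $[0,2^{-j}]$, the $j$-th coordinate satisfies $u_j'=lu_j$, so it vanishes. On $I_n$ we consequently have $Q_nu=u$ and $u_n\ge0$, and hence

$$|u|'\ge\big(c4^n\chi_n\,\rho(|u|^2/a_n^2)-K\big)|u|.\tag{10}$$

On the first half of the plateau of $\chi_n$, either $|u|\ge a_{n+1}/4$ somewhere, or the second term of $F_n$ raises $u_n$ to at least $c2^{-n}a_{n+1}$. On the second half, (10) multiplies $|u|$ by at least $\exp(c2^n)$ unless $|u|$ reaches $a_n$. Since $\log(a_n/a_{n+1})=O(n^2)$, it does reach $a_n$. By (10), $|u|\ge a_n/2$ throughout $I_{n-1}$.

The second term of $F_{n-1}$ therefore vanishes along the solution for all large $n$. On a fixed interval $[0,s_1]$, each $u_j$ then solves a homogeneous linear equation with a bounded coefficient. Thus $u\equiv0$ there, a contradiction. ■

The pair $(f,g)$ satisfies all the conditions on bifunctions in [4, Assumption 3.2], and the parameters in [4, Remark 3.1] have $\lambda(0)\alpha(0)=1$. So the existence hypothesis in [4, Theorem 3.2] cannot be removed.

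In that example the amplifier is placed directly in the bifunction, away from the diagonal. In the next theorem it must be produced by a convex function and a fixed norm.

For conjugate exponents $p,q$, the gradient flow of a $C^1$ convex function $\Phi$ on $L^p$ is

$$\dot U=-J_q(D\Phi(U)),\qquad J_q(W)=\|W\|_q^{2-q}|W|^{q-2}W.\tag{11}$$

Its solutions are the curves of maximal slope of [11].

**Theorem 3.2.** *Let $1<p<\infty$, $p\ne2$.*

*(i) A separable infinite-dimensional Hilbert space carries an equivalent norm $N$, isometric to a subspace of $L^q(0,1)$, and a strongly convex $C^1$ function $\varphi$ such that (2) has no solution with $x(0)=0$ on any interval $[0,t_1]$.*

*(ii) There is a convex $C^1$ function $\Phi$ on $L^p(0,1)$, attaining its minimum, such that (11) has no solution with $U(0)=0$ on any interval $[0,t_1]$.*

*On bounded sets, $\nabla\varphi$ and $D\Phi$ are $\beta$-Hölder for every $\beta<1$.*

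*Proof.* Take $H=\mathbb R^2\times\ell^2\times\ell^2$, with points $x=(s,m,u,v)$ and covectors $w=(\sigma,\mu,w_1,w_2)$.

*Step 1: the norm.* On $(0,1)$, choose independent standard Gaussian variables $X_k$ and an event of probability $\frac12$ independent of them. Let $\iota w\in L^q$ equal $\sigma+\mu+\sum_kw_{1,k}X_k$ on this event and $\sigma-\mu+\sum_kw_{2,k}X_k$ on its complement. Put $N(w)=\|\iota w\|_q$. Then

$$2N(w)^q=G(\sigma+\mu,|w_1|^2)+G(\sigma-\mu,|w_2|^2),\qquad G(y,t)=\mathbb E\,|y+\sqrt tX_1|^q.$$

In particular, $N$ is an equivalent norm, and $\mathcal J=\iota^*J_q\iota$.

The function $G$ solves $2G_t=G_{yy}$ with initial datum $|y|^q$, which is smooth near $y=1$. Uniformly near that point,

$$G_y=qy^{q-1}+O(t),\qquad2G_t=q(q-1)y^{q-2}+O(t).$$

Put $k_0=(q-1)/2$ and $W=|w_1|^2+|w_2|^2$. As $w\to(1,0,0,0)$, the vector $\mathcal J(w)$ is a positive multiple of

$$\big(1,\ k_1\mu+O(W),\ Aw_1,\ Bw_2\big),\tag{12}$$

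where the scalars $k_1,A,B$ satisfy

$$k_1\to2k_0,\qquad A,B\to k_0,\qquad A-B=\big(2k_0(q-2)+o(1)\big)\mu+O(W).\tag{13}$$

*Step 2: the function.* For $0\le2a<b$, let $h_{a,b}$ be a smooth radial function, vanishing at $0$, whose radial derivative has these properties: it is $0$ on $[0,a]$, it is the identity on $[2a,b]$, it is constant beyond $2b$, and its slope lies in $[0,3]$. Then $0\preceq D^2h_{a,b}\preceq3I$ and $|\nabla h_{a,b}|\le6b$. Also, $\nabla h_{a,b}(y)$ is $y$ times a scalar in $[0,3]$.

Fix bumps $\chi^1,\chi^2,\chi^3$ with disjoint supports, ordered from left to right. Let $\vartheta$ increase smoothly from $0$ to $1$, with $\vartheta'$ supported in the interior of the plateau of $\chi^2$. Set

$$\nu_n=4^{n^2},\quad\theta_n(s)=2\pi\nu_n\vartheta(2^ns-1),\quad\Omega_n=K_12^n\nu_n,\quad\varepsilon_n=\operatorname{sgn}(q-2)\frac{n^{5/2}}{\nu_n},$$

where $K_1=2\pi\max\vartheta'$. Let $P_n$ be the sum of four terms:

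$$\begin{aligned}
&\text{push:}&&-\chi_n^1(s)\,\nu_n^{-1}a_{n+1}\,v_n\,\rho(16|v|^2/a_{n+1}^2),\\
&\text{modulator:}&&\chi_n^2(s)\,8^n\,h_{0,\,3\cdot8^{-n}|\varepsilon_n|}\big(m-8^{-n}\varepsilon_n\sin2\theta_n(s)\big),\\
&\text{rotor:}&&\chi_n^2(s)\,\Omega_n^2\,h_{0,\sqrt{a_n}}\big(Q_n(u\cos\theta_n(s)+v\sin\theta_n(s))\big),\\
&\text{cap:}&&\chi_n^3(s)\,\Omega_n^2\,\big(h_{a_n,a_n^{1/4}}(u)+h_{a_n,a_n^{1/4}}(v)\big).
\end{aligned}$$

Define

$$\varphi(x)=\tfrac12|x|^2-s+\rho(|x|^2)\sum_{n\ge n_0}P_n(x).$$

We estimate on the ball $|x|\le2$. The push has gradient at most $a_n$ and $C^2$ norm $O(4^n/\nu_n)$. Each other term has the form $\chi_n\,(h\circ\Theta)$ with $h$ convex and $h(0)=0$. Its Hessian is the positive semidefinite operator $\chi_nD\Theta^*D^2h\,D\Theta$ plus a remainder of norm at most

$$K\operatorname{Lip}(h)\,\big(4^n+2^n\|D\Theta\|+\|D^2\Theta\|\big).$$

For the modulator, this is $O(4^n|\varepsilon_n|+8^{-n}\varepsilon_n^2\Omega_n^2)=O(n^52^{-n})$. For the rotor and the cap, it is at most $a_n^{1/4}2^{O(n^2)}$.

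The modulator has gradient at most $2^{O(n)}/\nu_n$ and Hessian at most $2^{O(n)}$. The rotor and the cap have gradient at most $a_n^{1/4}2^{O(n^2)}$ and Hessian at most $2^{O(n^2)}$. By interpolation, $\sum P_n$ converges in $C^{1,\beta}$ on the ball for every $\beta<1$.

The $P_n$ have disjoint supports, their $C^1$ norms tend to zero, and their Hessians are bounded below by $-o(1)I$. Hence $\varphi$ is $\frac12$-strongly convex when $n_0$ is large.

*Step 3: bounds for an arbitrary solution.* Suppose that (2) has a solution starting at $0$, and put $w=-\nabla\varphi(x)$. Since $w(0)=(1,0,0,0)$, we may use $s$ as the independent variable near $0$. Then $x'$ is the vector (12). From now on $n$ is large.

The quadratic term and the cap contribute nonpositive multiples of $u$ and $v$ to $w_1$ and $w_2$, respectively. The other contributions on $I_n$ are $O(\Omega_n^2\sqrt{a_n})$. Integrating from $0$, we find

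$$|u|,|v|\le a_n^{1/3}\quad\text{and then}\quad W\le\sqrt{a_n}\qquad\text{on }I_n.\tag{14}$$

On the plateau of $\chi^3_n$, each of $|u|,|v|$ decays at rate at least $c\Omega_n^2$ while it exceeds $2a_n$. Neither increases during the rest of $I_n$. Therefore

$$|u|,|v|\le2a_n\quad\text{at the right endpoint of }I_n.\tag{15}$$

Now consider one coordinate pair $Y_j=(u_j,v_j)$. The rotors with $n>j$ do not act on it, and the caps only shrink it. The derivative of the cutoff in a push contributes $O(\nu_n^{-1})v_j$. It follows that

$$(|Y_j|^2)'\le K_j|Y_j|^2\tag{16}$$

for a constant $K_j$, except where $\chi_j^1(s)\rho(16|v|^2/a_{j+1}^2)\ne0$. Thus $Y_j=0$ on $[0,2^{-j}]$. In particular, $Q_nu=u$ and $Q_nv=v$ on $I_n$, and $v_n=0$ at its left endpoint.

*Step 4: the modulator.* On $I_j$ we have $|\mu+m|\le K|\varepsilon_j|$. By (12) and (14), $|m|\le K|\varepsilon_{n+1}|$ at the left endpoint of $I_n$. So $M=8^nm/\varepsilon_n$ is $o(1)$ there. While $|M|\le2$, the modulator is in its quadratic range, and

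$$\mu=\varepsilon_n\big[\chi_n^2(\sin2\theta_n-M)-8^{-n}M\big],\qquad M'=k_1\big[8^n\chi_n^2(\sin2\theta_n-M)-M\big]+o(1).\tag{17}$$

The derivative points inward at $M=\pm2$. Hence (17) holds throughout $I_n$, with $|M|\le2$ and $|M'|\le K8^n$.

*Step 5: the push.* On the part of $I_n$ before $\theta_n$ starts to move,

$$v'=B\big[\chi_n^1\nu_n^{-1}a_{n+1}\,\rho(16|v|^2/a_{n+1}^2)\,e_n-(1+o(1))v\big],$$

where $o(1)$ is a scalar. So $v_n\ge0$ and

$$|v|'\ge-K|v|\tag{18}$$

on that part. Either $|v|\ge a_{n+1}/4$ somewhere on the plateau of $\chi_n^1$, or $v_n$ reaches $c2^{-n}a_{n+1}/\nu_n$ there. Together with (15) for $n+1$, this shows that

$$a_{n+1}\nu_n^{-2}\le|v|\le3a_{n+1}\tag{19}$$

when $\theta_n$ starts to move. Up to that moment, $u'=-A(1+\chi_n^2\Omega_n^2)u$. Hence at that moment $|u|\le\exp(-c2^{-n}\Omega_n^2)$.

*Step 6: amplification.* We drop the index from $\theta_n,\Omega_n,\varepsilon_n$ and put

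$$\xi=u\cos\theta+v\sin\theta,\qquad r=-u\sin\theta+v\cos\theta.$$

During the rotation, and as long as $|\xi|\le\sqrt{a_n}$,

$$u'=-A(u+\Omega^2\xi\cos\theta),\qquad v'=-B(v+\Omega^2\xi\sin\theta).$$

These equations give (4) with $k=A\cos^2\theta+B\sin^2\theta$ and $b=(A-B)\sin\theta\cos\theta$. By (13), (14) and (17),

$$b=k_0(q-2)\varepsilon(\sin2\theta-M)\sin2\theta+o(|\varepsilon|).$$

Fix a small $\delta>0$. Step 5 gives (5) at the start of the rotation. For large $n$, Lemma 2.4 yields

$$(\log|r|)'=(q-2)\varepsilon\theta'(\sin2\theta-M)\sin2\theta+O(\delta|\varepsilon|\Omega),\tag{20}$$

with an implied constant independent of $\delta$. Since $\int_{I_n}|\varepsilon|\Omega\,ds=K_1n^{5/2}$, we get

$$|\xi|\le|r|\le3a_{n+1}e^{Kn^{5/2}}<\sqrt{a_n}.$$

So (20) is valid during the whole rotation.

We have $\int\theta'\sin^22\theta\,ds=\pi\nu_n$. Integration by parts and Step 4 give $\int\theta'M\sin2\theta\,ds=O(8^n)$. The total increase of $\log|r|$ is therefore at least

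$$\big(\pi|q-2|-K\delta-o(1)\big)n^{5/2}\ge cn^{5/2}.$$

Since $\log(a_n\nu_n^2/a_{n+1})=O(n^2)$, it follows from (19) that $|v|=|r|\ge a_n$ when the rotation ends.

*Step 7: the contradiction.* On the rest of $I_n$, the rotor does not act on $v$, and the cap acts on $v$ only when $|v|>a_n$. Combining this with (18) for $n-1$, we obtain $|v|\ge a_n/2$ on the support of $\chi^1_{n-1}$.

Thus every push with a large index is switched off. Inequality (16) then holds without exception on a fixed interval $[0,s_1]$, for every $j$. Gronwall's inequality gives $u=v=0$ there, contradicting Step 6. This proves (i).

For (ii), take $\Phi=\varphi\circ\iota^*$. The map $\iota^*:L^p\to H$ is onto, so $\Phi$ attains its minimum. We have $D\Phi(U)=\iota\nabla\varphi(\iota^*U)$ and $\mathcal J=\iota^*J_q\iota$. If $U$ solved (11), then $x=\iota^*U$ would solve (2). ■

**Remark 3.1.** For $1<p<2$, the map $J_q$ is Lipschitz. By Lemma 2.1, part (i) is then a strongly monotone equilibrium problem without a trajectory from the origin. In this range the Hölder exponents are also optimal, because a Lipschitz derivative makes (11) well posed. As $p\to2$, the norms $N$ tend to a Hilbert norm uniformly on the unit ball. So arbitrarily small renormings destroy the Hilbert-space existence theorem.

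### 3.2. Uniqueness of trajectories

In finite dimension, Peano's theorem provides solutions of (2). Their uniqueness is governed by a third-order invariant of the unit sphere.

**Assumption 3.1.** The norm $N$ on $\mathbb R^3$ is $C^1$ away from $0$. In suitable linear coordinates $w=(\sigma,\zeta)\in\mathbb R\times\mathbb R^2$, its unit sphere near $(1,0)$ is a smooth graph

$$\sigma=1-\tfrac12|\zeta|^2-T(\zeta)+O(|\zeta|^4),$$

where the cubic form $T$ is not divisible by $|\zeta|^2$.

**Lemma 3.1.** *Under Assumption 3.1, for every $\beta<1$ there is a strongly convex function $\varphi$ on $\mathbb R^3$, with locally $\beta$-Hölder gradient, for which (2) has two different solutions starting at $0$.*

*Proof.* Use the dual coordinates $x=(s,z)$. The vector $\mathcal J(w)$ is normal to the unit sphere at $w/N(w)$. Thus, when $-\nabla\varphi=(\sigma,\zeta)$ is near $(1,0)$, the orbits of (2) are described by

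$$z'=\Gamma(\zeta/\sigma),\qquad\Gamma(y)=y+\nabla T(y)+O(|y|^3),\tag{21}$$

where $\Gamma$ is smooth and the prime denotes $d/ds$.

*Step 1: a function near a curve.* Put $\mathbf n=(\cos\theta,\sin\theta)$ and $\mathbf t=(-\sin\theta,\cos\theta)$. Let $T_3(\theta)$ be the third-harmonic part of $T(\mathbf n)$. It is nonzero by Assumption 3.1. Since $T_3\mathbf n$ has mean zero, there is a periodic function $Z$ with $dZ/d\theta=T_3\mathbf n$.

Fix an integer $j\ge3$ with $j/(j+4)\ge\beta$. For small $s>0$, set

$$\theta=-\frac{s^{-j-1}}{j+1},\qquad\Omega=\theta'=s^{-j-2},\qquad\zeta_0=s^jZ(\theta),$$

$$z_0(s)=\int_0^s\Gamma\Big(\frac{\zeta_0(t)}{1-t}\Big)dt,\qquad\zeta_1=\zeta_0+z_0.$$

Then

$$|z_0'|+|\zeta_1|=O(s^j),\qquad\zeta_1'=s^{-2}T_3\mathbf n+O(s^{j-1}).\tag{22}$$

Write $y=z-z_0(s)=\xi\mathbf n+r\mathbf t$, and define

$$\varphi=\tfrac12|x|^2-s+P,\qquad P=-\langle\zeta_1(s),z\rangle+\int_0^s\langle\zeta_1',z_0\rangle\,dt+\tfrac12\Omega^2\xi^2.$$

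Consider the periodic function $B(\theta)=-D^3T[Z,\mathbf n,\mathbf t]$. The identity

$$\frac d{d\theta}D^3T[Z,\mathbf n,\mathbf n]=6T_3\,T(\mathbf n)-2B$$

shows that the mean of $B$ is three times the mean of $T_3^2$. Denote this positive mean of $B$ by $2c_0$. For small $s_*$, we work on the cusp

$$\mathcal T=\{0<s\le s_*,\ |y|\le2e^{-c_0/s}\}\cup\{0\},$$

setting $P(0)=0$ and $\nabla P(0)=0$.

*Step 2: two orbits.* The components of $-\nabla\varphi$ are

$$\zeta=\zeta_0-y-\Omega^2\xi\mathbf n,$$

$$\sigma=1-s+\langle\zeta_1',y\rangle-\Omega\Omega'\xi^2-\Omega^2\xi\big(\Omega r-\langle\mathbf n,z_0'\rangle\big).$$

So $y=0$ solves (21). On $\mathcal T$ we have $\sigma=1-s+O(s^j\Omega^2|\xi|+|y|)$, and hence

$$\frac\zeta\sigma-\frac{\zeta_0}{1-s}=-\frac{\Omega^2\xi}\sigma\mathbf n+O(s^{2j}\Omega^2|\xi|+|y|).$$

On the segment between these two arguments, $D\Gamma=I+D^2T(\zeta_0)+o(s^j)$. Consequently,

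$$y'=-\frac{\Omega^2\xi}\sigma\big(\mathbf n+D^2T(\zeta_0)\mathbf n+o(s^j)\big)+O(|y|).$$

This is (4), with $k_0=1$, $k=1+o(1)$ and $b=s^j(B(\theta)+o(1))$.

Choose $\delta$ small, and then $s_*$ small. Consider a solution that initially satisfies (5). While it stays in $\mathcal T$, Lemma 2.4 gives

$$(\log|r|)'\ge s^{-2}(B(\theta)-c_0).$$

Since $s^{-2}ds=s^jd\theta$, integration by parts bounds the integrals of $s^{-2}(B-2c_0)$ by $O(s_*^j)$. Therefore

$$|r(s_2)|\,e^{c_0/s_2}\ge\tfrac12|r(s_1)|\,e^{c_0/s_1}\qquad(s_1\le s_2).\tag{23}$$

Start at $s_0\in(0,s_*)$ with $r=\varrho>0$ and $\xi=\varrho/\Omega$, so that (5) holds. The equation is smooth for $s>0$. For small $\varrho$, the solution thus satisfies $|r|<e^{-c_0/s}$ on $[s_0,s_*]$. Increase $\varrho$ to the first value for which equality occurs somewhere on this interval. The solution remains in $\mathcal T$, because $|y|\le\sqrt2|r|$. By (23), it has $|r(s_*)|\ge\frac12e^{-c_0/s_*}$.

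Let $s_0\to0$. The Arzelà–Ascoli theorem gives a solution of (21) in $\mathcal T$ that starts at the origin and has $y(s_*)\ne0$. By uniqueness for $s>0$, it has $y\ne0$ for every $s>0$. Along this orbit and along $y=0$, the first component of $\mathcal J(-\nabla\varphi)$ is continuous and positive up to $s=0$. Both orbits can therefore be parametrized as solutions of (2).

*Step 3: convex extension.* For $x,\tilde x\in\mathcal T$, let

$$D=P(\tilde x)-P(x)-\langle\nabla P(x),\tilde x-x\rangle.$$

We claim that $D\ge-\frac14|\tilde x-x|^2$ if $s_*$ is small. Choose $\ell\ge1$ such that the derivatives of $P$ up to order three are $O(s^{-\ell})$ for $|z|\le1$. Put $S=\max(s,\tilde s)$.

Suppose first that $|\tilde s-s|\le S^{\ell+1}$. The segment $[x,\tilde x]$ stays within $O(S^{\ell+1})$ of the curve $y=0$. Along the segment, $D^2P$ therefore differs by $O(S)$ from its value on that curve. On the curve, in a direction $(a,az_0'+v)$, the Hessian equals

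$$-2a\langle\zeta_1',v\rangle-a^2\langle\zeta_1',z_0'\rangle+\Omega^2\langle\mathbf n,v\rangle^2.$$

Use (22) and complete the square in $\langle\mathbf n,v\rangle$. The expression is at least $-Ks^{j-2}(a^2+|v|^2)$, which proves the claim in this case.

Suppose next that $|\tilde s-s|>S^{\ell+1}$. Moving both points to the curve $y=0$ changes $D$ by $O(e^{-c_0/(2S)})=o(|\tilde s-s|^2)$. For points on the curve,

$$D=-\int_s^{\tilde s}\langle\zeta_1(t)-\zeta_1(s),z_0'(t)\rangle\,dt.$$

We have $|\zeta_1(t)-\zeta_1(s)|\le Kt^{-2}|t-s|$. This follows from the derivative bound in (22) when $s\ge t/2$, and from the size bound otherwise. Hence $|D|\le KS^{j-2}|\tilde s-s|^2$, and the claim follows.

The same bounds give

$$|\zeta_1(\tilde s)-\zeta_1(s)|\le K\min\big(S^j,S^{-2}|\tilde s-s|\big)\le K|\tilde s-s|^{j/(j+2)}.$$

The field $\nabla P+(0,\zeta_1)$ is exponentially small on $\mathcal T$, and its derivative is $O(s^{-\ell})$. By the same two cases, it is Hölder on $\mathcal T$ with every exponent below $1$.

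Put $\psi=\varphi-\frac18|x|^2$. We have shown that, on $\mathcal T$,

$$\psi(\tilde x)-\psi(x)-\langle\nabla\psi(x),\tilde x-x\rangle\ge\tfrac18|\tilde x-x|^2\ge c\,|\nabla\psi(\tilde x)-\nabla\psi(x)|^{2+4/j}.$$

Apply Lemma 2.2 with exponent $j/(j+4)$, and add $\frac18|x|^2$ to the extension. The resulting function is strongly convex and has the prescribed gradient along both orbits. ■

**Theorem 3.3.** *Let $N$ be a norm on $\mathbb R^d$ such that $N^2$ is $C^\infty$ with positive definite Hessian away from $0$. The following are equivalent.*

*(i) For every convex $C^1$ function $\varphi$, solutions of (2) are determined by their initial points.*

*(ii) Either $d\le2$ or $N$ comes from an inner product.*

*If (ii) fails, then for every $\beta<1$ there is a counterexample to (i) with locally $\beta$-Hölder gradient. For $d=3$, it can be chosen strongly convex.*

*Proof.* Suppose that (ii) fails. The parallelogram law then fails on some three-dimensional subspace $V$. The unit sphere of $N|_V$ is centrally symmetric, so it cannot be an ellipsoid. By Lemma 2.3, $N|_V$ satisfies Assumption 3.1. Take $\varphi$ and two solutions $x_1,x_2$ on $V$ from Lemma 3.1, and let $\Pi$ be the orthogonal projection onto $V$. The curves

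$$\tilde x_i(t)=\int_0^t\mathcal J\big(-\nabla\varphi(x_i(\tau))\big)\,d\tau$$

satisfy $\Pi\tilde x_i=x_i$. They are different solutions of (2) for the convex function $\varphi\circ\Pi$.

Conversely, if $N$ comes from an inner product, monotonicity of $\nabla\varphi$ makes the $N_*$-distance between two solutions nonincreasing. This includes $d=1$.

Let $d=2$ and $F=\mathcal J(-\nabla\varphi)$. Mollifying $\frac12N^2$ and $\varphi$ gives smooth fields $F_k$ converging locally uniformly to $F$. Their divergence is minus the trace of a product of two positive semidefinite matrices, so it is nonpositive. Hence the outward flux of $F$ from any region between two $C^1$ graphs is nonpositive.

Suppose that two solutions separate at $\bar x$. This point is not a minimizer: the identity $\frac d{dt}\varphi(x)=-N(\nabla\varphi(x))^2$ forces a solution starting at a minimizer to be constant. We may therefore choose orthogonal coordinates $(s,z)$ in which the first component $F^1$ is positive near $\bar x$.

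Both orbits are then graphs over $s$. They differ, since a graph determines its time parametrization. After relabelling, there is an interval $[s_0,s_1]$ with $z_1(s_0)=z_2(s_0)$ and $z_1<z_2$ on $(s_0,s_1]$. The field is tangent to both graphs, so the outward flux from the region between them is

$$\int_{z_1(s_1)}^{z_2(s_1)}F^1(s_1,z)\,dz>0.$$

This is a contradiction. ■

### 3.3. A delayed system and its convergence

The preceding obstructions require feedback on arbitrarily short time scales, and a delay removes them. Given $h>0$ and $x^0\in C$, put $\bar x(t)=x(t-h)$ and consider

$$\dot x(t)+x(t)=\operatorname{prox}_{\lambda(t)(f(\bar x(t),\cdot)+\alpha(t)g(\bar x(t),\cdot))}(x(t)),\qquad x=x^0\text{ on }[-h,0].\tag{24}$$

The next result adapts the path-tracking argument of [3, 4]. It needs no Lipschitz-type condition.

**Theorem 3.4.** *Let $C$ be bounded. Let $f,g$ be equilibrium bifunctions that are uniformly continuous on $C\times C$, and convex and $L$-Lipschitz on $C$ in the second variable. Assume that $f$ is monotone and $g$ is $\gamma$-strongly monotone. Take $\lambda(t)=(1+t)^{-a}$ and $\alpha(t)=(1+t)^{-b}$, with $0<b<a<1-b$. Then (24) has a unique global solution, which converges strongly to the solution $\hat x$ of $\mathrm{EP}(g,Sol(f,C))$.*

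*Proof.* On each interval $[kh,(k+1)h]$, the function $\bar x$ is already known. The right side of (24) is then continuous in $t$ and nonexpansive in $x(t)$. Picard's theorem gives a unique solution, and variation of constants shows that it stays in $C$.

By the existence theory for monotone problems [1], $Sol(f,C)$ is nonempty, closed and convex. The point $\hat x$ and the solution $x_\alpha$ of $\mathrm{EP}(f+\alpha g,C)$ exist and are unique. Testing their defining inequalities against one another gives

$$\gamma|x_\alpha-\hat x|^2\le-g(\hat x,x_\alpha),\qquad|x_\alpha-x_{\alpha'}|\le\frac{L|\alpha-\alpha'|}{\gamma\alpha'}.\tag{25}$$

We also have $f(y,x_\alpha)\le K\alpha$ for every $y\in C$. By Minty's lemma, the weak cluster points of $x_\alpha$ as $\alpha\to0$ lie in $Sol(f,C)$. The first inequality in (25) and weak lower semicontinuity of $g(\hat x,\cdot)$ give $x_\alpha\to\hat x$.

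Write $y=x+\dot x$ and $F=f+\alpha g$. By (3), $|y-x|\le2L\lambda$. Hence $|x-\bar x|+|y-\bar x|\le K\lambda$. Applying (3) with $u=x_\alpha$, we obtain

$$\langle\dot x,x-x_\alpha\rangle\le\lambda\big[F(\bar x,x_\alpha)-F(\bar x,y)\big]\le-\gamma\lambda\alpha|\bar x-x_\alpha|^2+K\lambda^2.$$

Put $V=\frac12|x-x_{\alpha(t)}|^2$. The second inequality in (25) and the boundedness of $C$ give

$$\dot V\le-2\gamma\lambda\alpha V+K\big(\lambda^2+(1+t)^{-1}\big)\quad\text{almost everywhere}.$$

The last term is $o(\lambda\alpha)$, and $\int_0^\infty\lambda\alpha\,dt=\infty$. Thus $V\to0$. ■

In particular, Theorem 3.4 applies to the bifunction of Theorem 3.1 on the ball of radius $5$.

## 4. EXAMPLES

**Example 4.1.** Let $N$ be the $\ell^q$ norm on $\mathbb R^3$, where $1<q<\infty$ and $q\ne2$. Write $w=3^{-1/q}(\sigma(1,1,1)+\zeta)$ with $\zeta_1+\zeta_2+\zeta_3=0$. Near $(\sigma,\zeta)=(1,0)$, the unit sphere is

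$$\sigma=1-\frac{q-1}6|\zeta|^2-\frac{(q-1)(q-2)}6\,\zeta_1\zeta_2\zeta_3+O(|\zeta|^4).$$

The cubic term is nonzero and vanishes on three distinct lines, so it is not divisible by $|\zeta|^2$. After rescaling $\zeta$, Assumption 3.1 holds. Thus every three-dimensional space $\ell^p_3$ with $1<p<\infty$, $p\ne2$, carries a strongly convex $C^1$ function whose gradient flow branches. Taking $q=4$ in Lemma 2.1 gives a strongly monotone equilibrium problem on $\mathbb R^3$ with two trajectories from one point.

**Example 4.2.** For the function $\Phi$ of Theorem 3.2, consider the implicit discretization

$$U^0=0,\qquad U^{k+1}=\operatorname*{argmin}_{U\in L^p}\Big\{\Phi(U)+\frac1{2\tau}\|U-U^k\|_p^2\Big\}.$$

Every step has a unique solution, and

$$U^{k+1}-U^k=-\tau J_q(D\Phi(U^{k+1})),\qquad\|U^k\|_p^2\le2k\tau\,(\Phi(0)-\min\Phi).$$

The piecewise linear interpolants are therefore equi-Lipschitz on bounded time intervals. If they converged in norm at every point of some $[0,t_1]$ along a sequence $\tau\to0$, dominated convergence would make the limit a solution of (11). Hence no such sequence exists. In the terminology of [11], $\Phi$ has no generalized minimizing movement from the origin in the norm topology.

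## 5. CONCLUSION

Strong monotonicity and the ordinary Lipschitz-type condition do not ensure that regularized proximal dynamics have trajectories. Convexity likewise fails to generate gradient flows in $L^p(0,1)$ for $1<p<\infty$, $p\ne2$. Among smooth, positively curved norms in finite dimension at least three, it guarantees uniqueness only for the Euclidean ones. Under the assumptions of Theorem 3.4, a delay is enough to recover a well-posed, strongly convergent system.

Each counterexample concerns one specified initial point. We have not determined how large the set of such points can be, or which infinite-dimensional norms admit a gradient flow for every $C^1$ convex function.
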